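# Minimax exponents for subgraph densities in noisy dynamic networks with pair-specific rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** MacDonald and Kolaczyk (2026) estimate subgraph densities of an $n$-node network at rate $1/n$ from $K$ noisy snapshots of its Markov evolution. They leave open how far more snapshots can compensate for heterogeneous error and evolution rates. In this work we let the type II error rate, and possibly the edge death rate, vary across node pairs within fixed intervals. For every subgraph we prove the minimax lower bound $n^{-\omega-o(1)}$ whenever the birth rate $\lambda$ satisfies $\lambda K=o(\log n)$, where $\omega$ is defined by a plurisubharmonic extremal function. If the type I error rate is known and birth rates are $O(1/n)$, this exponent is attained from $O(\log n)$ snapshots for edge density, and for higher-order densities under an explicit condition. With a common death rate, $\omega$ is a harmonic measure, and falls below $1$ exactly when that rate exceeds an explicit threshold. If death rates also vary, however slightly, then $\omega<1$. In contrast, when all four rates are pair-specific but bounded away from degeneracy, order $\log n$ snapshots are necessary and sufficient for the rate $1/n$.

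**Keywords:** harmonic measure; hidden Markov model; incidental parameters; measurement error; minimax lower bound

## 1 Introduction

Observed networks contain false and missing edges, which bias summaries such as edge and triangle densities. Chang, Kolaczyk and Yao (2022) remove this bias using three independent replicates. MacDonald and Kolaczyk (2026), henceforth MK, show that snapshots of an evolving network can take the place of replicates. Both obtain errors of order $1/n$ on $n$ nodes. In the related setting of one-round local privacy, where the noise is known, this order is optimal for triangle density (Eden et al., 2023).

These methods assume that all node pairs share the same rates, although some ties are easier to detect than others and some last longer. MK name heterogeneous rates, together with a growing number of snapshots $K$, as a direction for further work. One might expect a long enough sequence to calibrate each pair separately.

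Our starting point is an obstruction to this: *a pair reveals its type II error rate only while its edge is alive.* If edges die at a constant rate and are rarely reborn, each pair supplies a geometrically distributed, unobserved number of useful measurements, whatever the value of $K$. Rates of this kind appear in MK's own application. Their fit to one resting-state sequence with $n=200$, under their comparison model, has death rate $0.36$ and birth rate $0.0078\approx1.6/n$.

Pair-specific rates are incidental parameters. For panel data, such parameters have been treated by functional differencing (Bonhomme, 2012) and by bias corrections of high or infinite order (Dhaene and Weidner, 2023; Beyhum et al., 2026). In capture–recapture, heterogeneous detection can destroy identifiability (Link, 2003). The work closest to ours in method is Polyanskiy and Wu (2021), which builds on Donoho and Liu (1991) and Juditsky and Nemirovski (2009). It reduces the minimax risk for a linear functional of a mixture to a modulus of continuity. Following Polyanskiy, Suresh and Wu (2017), it evaluates this modulus by complex analysis in several count models and finds phase transitions. Eriksson (2026) uses harmonic measure for the unseen species problem. We borrow the duality argument. Our contribution is to evaluate the risk in a hidden Markov model, where the unobserved lifetime leads to a domain in two complex variables.

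We consider two settings. For *transient* edges, we prove a lower bound for every subgraph, match its exponent under the conditions of Proposition 2, and determine exactly when that exponent is below $1$. For *recurrent* edges, with all four rates ranging over MK's compact parameter space, we show that order $\log n$ snapshots are necessary and sufficient for the rate $1/n$. Table 1 locates these results.

| Edges | Lower bound | Upper bound | Value of the exponent | Proofs |
|---|---|---|---|---|
| Transient (Sec. 3) | Prop. 1 | Prop. 2 | Prop. 3 | App. A, B |
| Recurrent (Sec. 4) | Prop. 4 | Prop. 4 | $1$, once $K\ge C\log n$ | App. A, C |

*Table 1: Guide to the results.*

## 2 Noisy dynamic network model with pair-specific rates

Let $A^{(1)}$ be an unknown, deterministic, undirected network on $n$ nodes. Each pair $i<j$ has a parameter $\theta_{ij}=(\alpha_{ij},\beta_{ij},\lambda_{ij},\mu_{ij})$. Its status $A_{ij}^{(k)}$ is a Markov chain, observed through conditionally independent errors:
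$$
\begin{aligned}
\mathbb P(A^{(k+1)}_{ij}=1\mid A^{(k)}_{ij}=0)&=\lambda_{ij},&
\mathbb P(A^{(k+1)}_{ij}=0\mid A^{(k)}_{ij}=1)&=\mu_{ij},\\
\mathbb P(Y^{(k)}_{ij}=1\mid A^{(k)}_{ij}=0)&=\alpha_{ij},&
\mathbb P(Y^{(k)}_{ij}=0\mid A^{(k)}_{ij}=1)&=\beta_{ij}.
\end{aligned}
$$
Pairs are independent, and we observe $\vec Y_{ij}=(Y_{ij}^{(1)},\dots,Y_{ij}^{(K)})$. MK's model is the case $\theta_{ij}\equiv\theta$. For a single pair we write $X_k$ and $Y_k$ for the hidden and observed states, and $\mathbb E_{\theta,s}$ for expectation given $X_1=s$.

A subgraph $H$ consists of $L\ge1$ distinct pairs on a fixed node set, with prescribed values $\tau_1,\dots,\tau_L\in\{0,1\}$. Let $\mathcal V$ be the set of injective placements of these nodes in $\{1,\dots,n\}$, and let $v_\ell$ be the image of the $\ell$th pair under $v\in\mathcal V$. For a symmetric real array $B$, put
$$
C_H(B)=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\prod_{\ell=1}^L B_{v_\ell}^{\tau_\ell}(1-B_{v_\ell})^{1-\tau_\ell}.
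$$
Given a known compact set $\Theta$, the minimax risk is
$$
R_H(n,K,\Theta)=\inf_{\widehat C}\ \sup_{A^{(1)},\ \theta_{ij}\in\Theta}\big\|\widehat C-C_H(A^{(1)})\big\|_2 .
$$
Here $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and the infimum is over all estimators. Throughout, $n$ is at least the order of $H$. Positive constants $c,C$ may change from line to line, and never depend on $n$ or $K$.

## 3 Subgraph density estimation with transient edges

**Assumption 1.** The constants $\alpha,\beta_\pm,\mu_\pm$ satisfy
$$
0<\alpha<1,\qquad 0<\beta_-<\beta_+<1-\alpha,\qquad 0<\mu_-\le\mu_+<1 .
$$

For a set $\Lambda$ of birth rates, write
$$
\Theta(\Lambda)=\{\alpha\}\times[\beta_-,\beta_+]\times\Lambda\times[\mu_-,\mu_+].
$$
Thus the type I rate is known, as when edges are declared by tests of a fixed size. Our lower bound automatically extends to any larger parameter set.

### 3.1 The minimax exponent

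We encode an edge by $z=(z_0,z_1)=(1-\mu)(\beta,1-\beta)$, so that $z_y$ is the probability that it is recorded as $y$ and survives the step. The values of $z$ allowed by Assumption 1 form a convex set $\mathcal Z$, either a trapezoid or a segment. A non-edge is recorded according to $a=(a_0,a_1)=(1-\alpha,\alpha)$. For $z\in\mathbb C^2$ define
$$
\sigma(z)=z_0+z_1,\qquad q(z)=z_1-\alpha\sigma(z),\qquad \mathcal L=\{q=0\}=\mathbb Ca .
$$
On $\mathcal Z$ we have $q/\sigma=1-\alpha-\beta$. The line $\mathcal L$ therefore corresponds to parameters at which edges and non-edges look alike.

Let $\mathcal U$ be the compact set of coordinatewise weighted geometric means of points of $\mathcal Z\cup\{a\}$, and put
$$
\rho(z)^2=\min_{u\in\mathcal U}\left(\frac{|z_0|^2}{u_0}+\frac{|z_1|^2}{u_1}\right),\qquad \Omega_r=\{z\in\mathbb C^2:\rho(z)<r\}.
$$
Since $u_0+u_1\le1$ on $\mathcal U$, we have $|z_0|+|z_1|\le\rho(z)$. Taking $u=z$ gives $\rho\le r_0:=\sqrt{1-\mu_-}$ on $\mathcal Z$.

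A continuous function is plurisubharmonic if it is subharmonic on every complex line. For $r_0<r<1$, let $\mathcal P_r$ be the class of continuous plurisubharmonic functions $\varphi:\Omega_r\to[0,1]$ that vanish on $\mathcal Z$. Define
$$
V_r(z)=\sup_{\varphi\in\mathcal P_r}\varphi(z),\qquad
\omega=\inf\{V_r(z):r_0<r<1,\ z\in\mathcal L\cap\Omega_r,\ z\ne0\}. \tag{1}
$$
The function $V_r$ is a version of the relative extremal function (Klimek, 1991). The number $\omega\in[0,1]$ depends only on the constants in Assumption 1, and we evaluate it in Section 3.2.

Our main lower bound holds even when the birth rate is common and known.

**Proposition 1.** Suppose Assumption 1 holds. For every $H$ and $\eta>0$ there are $c,C>0$ such that, for all $n$, all $K\ge1$ and all $\lambda\in[0,1/2]$,
$$
R_H(n,K,\Theta(\{\lambda\}))\ \ge\ c\,n^{-\omega-\eta}\,e^{-C\lambda K}.
$$

For the matching upper bound we need a condition on $H$.

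**Assumption 2.** Every nonempty set $E$ of pairs of $H$, spanning $\nu(E)$ nodes, satisfies
$$
2(1-\omega)(|E|-1)\le\nu(E)-2 .
$$

This always holds for edge density. It holds for triangles when $\omega\ge3/4$, and for any fixed $H$ when $\omega$ is close enough to $1$.

**Proposition 2.** Suppose Assumptions 1 and 2 hold, and fix $\lambda_0>0$. For every sequence $K=K_n\ge2\mu_-^{-1}\log n$,
$$
R_H\big(n,K,\Theta([0,\lambda_0/n])\big)=n^{-\omega+o(1)} .
$$
The same holds for $\Theta(\{\lambda_0/n\})$ if also $K\le n$. The upper bound uses only the first $\lceil2\mu_-^{-1}\log n\rceil$ snapshots.

### 3.2 When the rate $1/n$ is lost

Write $\mathrm{kl}(x,y)$ for the Kullback–Leibler divergence of Bernoulli$(x)$ from Bernoulli$(y)$. Define $x_*\in(\alpha,1-\beta_+)$ and $\mu_*$ by
$$
\mathrm{kl}(x_*,\alpha)=2\,\mathrm{kl}(x_*,1-\beta_+),\qquad
\mu_*=1-e^{-\mathrm{kl}(x_*,\,1-\beta_+)} . \tag{2}
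$$
The solution $x_*$ exists and is unique, because the left side of its equation increases from $0$ and the right side decreases to $0$.

**Proposition 3.** Under Assumption 1, $\omega>0$, and the following hold.

1. If $\mu_-<\mu_+$, then $\omega<1$.
2. If $\mu_-=\mu_+=\mu$, then $\omega$ is the probability that planar Brownian motion started at $\alpha$ leaves the union of discs
$$
D=\bigcup_{u\in\mathcal U}\left\{\zeta\in\mathbb C:\Big|\zeta-\frac{u_1}{\sigma(u)}\Big|^2<\frac{u_0u_1}{\sigma(u)^2}\Big(\frac{\sigma(u)}{(1-\mu)^2}-1\Big)\right\} \tag{3}
$$
before it hits the segment $I=[1-\beta_+,1-\beta_-]$.
3. In the setting of part 2, $\omega=1$ if and only if $\mu\le\mu_*$. Moreover, $\omega\to1$ as $\mu\downarrow\mu_*$, and $\omega\to0$ as $\mu\uparrow1$.

**Remark 1.** The threshold does not depend on $\beta_-$, so an arbitrarily short interval of type II rates produces the transition. It occurs at moderate death rates. Solving (2) gives $\mu_*\approx0.28$ for $(\alpha,\beta_+)=(0.05,0.2)$ and $\mu_*\approx0.09$ for $(0.25,0.25)$, two noise levels used in MK's simulations.

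**Remark 2.** Heterogeneous death rates alone are harmless: if $\alpha$ and $\beta$ are known, the first snapshot gives the rate $1/n$. Heterogeneous type II rates alone leave the exponent at $1$ when $\mu\le\mu_*$. By part 1, the two together always cost a power of $n$.

**Remark 3.** By part 3, for every $H$ there is an interval of common death rates on which $\omega<1$ and Assumption 2 holds. On that interval Proposition 2 gives the exact exponent for $H$.

## 4 Subgraph density estimation with recurrent edges

When $\omega<1$, Proposition 1 shows that the rate $1/n$ requires $\lambda K\ge c\log n$. We now show that this order suffices when the rates are bounded away from degeneracy. For $0<\xi<1/3$, MK's compact set of rates is
$$
\bar\Theta=\{\theta\in[\xi,1-\xi]^4:\alpha+\beta\le1-\xi,\ \lambda+\mu\le1-\xi\}.
$$
Let $\widetilde C_H$ be the oracle that applies $C_H$ to the array $(Y^{(1)}_{ij}-\alpha_{ij})/(1-\alpha_{ij}-\beta_{ij})$. This is the single-snapshot estimator of Chang, Kolaczyk and Yao (2022), supplied with the true rates of every pair.

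**Proposition 4.** For every $H$ and $\xi\in(0,1/3)$ there are $c,C>0$ such that, for all $n$ and $K$,
$$
c\,(n^{-1}+e^{-CK})\le R_H(n,K,\bar\Theta)\le C\,(n^{-1}+e^{-cK}).
$$
The upper bound is attained by an estimator satisfying, uniformly over the parameters,
$$
\|\widehat C_H-\widetilde C_H\|_2\le C\,(n^{-1}K^{-1/2}+e^{-cK}).
$$

Thus, once $K$ is a sufficiently large multiple of $\log n$, the estimator is first-order equivalent to this oracle, despite $2n(n-1)$ unknown rates.

## 5 Conclusions and future work

Whether snapshots can pay for pair-specific rates depends on how often edges are reborn. On MK's compact parameter space, logarithmically many suffice. When $\lambda K=o(\log n)$ and $\omega<1$, every estimator loses a power of $n$ in the worst case.

Our lower bound covers every subgraph, but the matching upper bound needs Assumption 2, a known type I rate, and birth rates of order at most $1/n$. We do not determine the exponent for transient edges without these conditions. The coefficients of the estimator in Proposition 2 come from an existence theorem, and its numerical implementation remains to be studied.

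## Appendix A. Reduction to a single node pair

The first lemma turns estimators of single edges into estimators of densities.

**Lemma 1.** Let $(B_e,B'_e)$ be independent across node pairs $e$, and let $M\ge1$.

(a) If $|\mathbb EB_e-A^{(1)}_e|\le\epsilon\le1$ and $\|B_e\|_2\le M$ for all $e$, then
$$
\|C_H(B)-C_H(A^{(1)})\|_2\le C\Big(\epsilon+\max_E M^{|E|}n^{-\nu(E)/2}\Big),
$$
where $E$ ranges over nonempty sets of pairs of $H$.

(b) If $\|B_e\|_2,\|B_e'\|_2\le M$ and $\|B_e-B_e'\|_2\le\epsilon$ for all $e$, then $C_H(B)-C_H(B')$ has standard deviation at most $CM^{L-1}\epsilon/n$.

*Proof.* By independence, $\mathbb EC_H(B)=C_H(\mathbb EB)$, which bounds the bias in (a). Summands for two placements are independent unless they share a pair. Suppose they share exactly the pairs in the image of $E$ under the first placement. Factoring the expectation over pairs bounds their covariance by $CM^{2|E|}$. This occurs for a fraction $O(n^{-\nu(E)})$ of pairs of placements, which proves (a).

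For (b), telescoping bounds the $L^2$ norm of each summand of the difference by $CM^{L-1}\epsilon$. Only a fraction $O(n^{-2})$ of pairs of summands are dependent. ∎

The converse adapts the duality argument of Polyanskiy and Wu (2021) to the nonlinear target $C_H$.

**Lemma 2.** Suppose $\Theta$ contains a point $\theta^\circ$ with $\min\{(1-\alpha)(1-\lambda),\beta\mu\}\ge c_0>0$. Write $R=R_H(n,K,\Theta)$. Then $R\ge c/n$, and there is $g:\{0,1\}^K\to\mathbb R$ such that, for all $\theta\in\Theta$ and $s\in\{0,1\}$,
$$
|\mathbb E_{\theta,1}g-\mathbb E_{\theta,0}g-1|\le CR,\qquad \mathbb E_{\theta,s}g^2\le(CnR)^2 .
$$
The constants depend only on $H$ and $c_0$.

*Proof.* Let $N=\binom n2$. If the entries of $A^{(1)}$ are iid Bernoulli$(p)$, then $C_H(A^{(1)})$ has mean $\psi(p)=p^{\sum\tau_\ell}(1-p)^{L-\sum\tau_\ell}$. Its standard deviation is at most $C/n$, by the count in Lemma 1. Fix $p_0\in(0,1)$ and $\epsilon\in(0,1/2)$ with $|\psi'|\ge\epsilon$ on $[p_0-2\epsilon,p_0+2\epsilon]$. Let $\pi^\circ$ be the prior on $(\theta,s)$ with $\theta=\theta^\circ$ and $s\sim$ Bernoulli$(p_0)$.

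Under $\theta^\circ$, the event $\{Y_1=0,X_2=0\}$ has probability at least $c_0$ from either initial state. Given this event, the law of $\vec Y$ does not depend on $s$. Hence the data can be simulated from a copy $\mathcal E$ of $A^{(1)}$ whose entries are erased independently with probability $c_0$. Under the iid prior $\pi^\circ$, Bessel's inequality gives
$$
\operatorname{Var}(C_H\mid\mathcal E)\ge p_0(1-p_0)\sum_{e\text{ erased}}\{\mathbb E(\partial_eC_H\mid\mathcal E)\}^2 ,
$$
where $\partial_e$ is the derivative in entry $e$. By symmetry, $\mathbb E\,\partial_eC_H=\psi'(p_0)/N$. Jensen's inequality then gives $R^2\ge c_0p_0(1-p_0)\epsilon^2/N$.

Next, write $P_\pi$ for the law of $\vec Y$ under a prior $\pi$ on $\Theta\times\{0,1\}$, and set
$$
\Phi(g;\pi,\pi',\pi'')=\int(s-\mathbb E_{\theta,s}g)\,d(\pi-\pi')+N^{-1/2}\|g\|_{L^2(P_{\pi''})}.
$$
This is convex in $g$, and is concave and continuous on the weakly compact convex set of triples of priors. By the minimax theorem of Fan (1953),
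$$
\Delta:=\inf_g\max_{\pi,\pi',\pi''}\Phi=\max_{\pi,\pi',\pi''}\inf_g\Phi .
$$
Here $\Delta\ge0$. At a maximizing triple, rescaling $g$ therefore shows that
$$
\Big|\int g\,d(P_\pi-P_{\pi'})\Big|\le N^{-1/2}\|g\|_{L^2(P_{\pi''})}\ \text{ for all }g,\qquad \int s\,d(\pi-\pi')=\Delta .
$$

Put $\Pi=(1-2\epsilon)\pi^\circ+\epsilon\pi''+\epsilon\pi$, and define $\Pi'$ with $\pi'$ in place of $\pi$. Then $\chi^2(P_\Pi\|P_{\Pi'})\le\epsilon/N$, so the $N$-fold products have divergence at most $e^\epsilon-1<1$. The two edge probabilities lie within $2\epsilon$ of $p_0$ and differ by $\epsilon\Delta$.

Take an estimator with maximal risk at most $2R$. By Cauchy–Schwarz, its means under the two product priors differ by at most its standard deviation under the second, which is at most $2R+C/n$. Each mean is within $2R$ of the corresponding value of $\psi$. Thus $\epsilon^2\Delta\le6R+C/n\le CR$. Finally, choose $g$ with $\max\Phi\le\Delta+R$ and evaluate $\Phi$ at point masses. ∎

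## Appendix B. Theory for transient edges

For a binary word $w$ and $z\in\mathbb C^2$, write $z^w=\prod_k z_{w_k}$. Given $X_1=s$, the joint probability of a hidden path $x\in\{0,1\}^{m+1}$ with $x_1=s$ and observations $y\in\{0,1\}^m$ is
$$
P_z(x,y)=\prod_{k=1}^m T_z(y_k)_{x_k,x_{k+1}},\qquad
T_z(y)=\begin{pmatrix}(1-\lambda)a_y&\lambda a_y\\[2pt] \frac{1-\sigma(z)}{\sigma(z)}\,z_y& z_y\end{pmatrix}. \tag{4}
$$
Rows and columns are indexed by $0,1$. Taking $m=K$, this formula extends $\mathbb E_{\theta,s}g$ to a holomorphic function $\mathbb E_{z,s}g$ on $\{\sigma\ne0\}$.

### B.1 The lower bound

The key step is that a second moment bound at real parameters controls the mean on the complex domain.

**Lemma 3.** Fix $r\in(r_0,1)$ and $\delta\in(0,1)$. Let $\lambda\le1/2$, and suppose $\mathbb E_{\theta,s}g^2\le M^2$ for all $\theta\in\Theta(\{\lambda\})$ and both $s$. Then $G(z)=\mathbb E_{z,1}g-\mathbb E_{z,0}g$ vanishes on $\mathcal L\setminus\{0\}$, and
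$$
|G(z)|\le CMe^{C\lambda K}\qquad\text{for }z\in\Omega_r,\ |\sigma(z)|\ge\delta,
$$
with $C$ independent of $\lambda$, $K$ and $g$.

*Proof.* If $z=ta$ with $t\neq0$, then $T_z(y)$ is $a_y$ times a fixed matrix with unit row sums. Hence $\sum_xP_z(x,y)=a^y$ for either $s$, and $G(z)=0$.

Let $c_1=\min(\mu_-,1-r)$. For $u\in\mathcal U$, define nonnegative weights $W_u(x,y)$ as in (4), but with second row $(c_1u_y,\ ru_y)$. We claim that, for either $s$,
$$
\sum_{x,y}g(y)^2W_u(x,y)\le M^2e^{2\lambda K}\qquad(u\in\mathcal U). \tag{5}
$$
For $u\in\mathcal Z$ this holds because $W_u\le P_u$. For $u=a$ it holds because $c_1+r\le1$, so that
$$
\sum_xW_a(x,y)\le a^y\le(1-\lambda)^{-K}\,\mathbb P_{\theta,0}(\vec Y=y).
$$
The left side of (5) is a polynomial in $u$ with nonnegative coefficients, and so is convex in $(\log u_0,\log u_1)$. This proves (5) on all of $\mathcal U$.

Given $z$, choose $u$ attaining $\rho(z)$. Terms with $W_u=0$ also have $P_z=0$, and we omit them. Summing over each $y_k$ gives
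$$
\sum_{x,y}\frac{|P_z(x,y)|^2}{W_u(x,y)}\le(S^K\mathbf 1)_s,\qquad
S=\begin{pmatrix}1-\lambda&\lambda\\4/(c_1\delta^2)&r\end{pmatrix}.
$$
Put $b=4/\{c_1\delta^2(1-r)\}\ge1$. Then $S(1,b)^\top\le(1+\lambda b)(1,b)^\top$ entrywise, so $(S^K\mathbf1)_s\le be^{b\lambda K}$. By Cauchy–Schwarz and (5), $|\mathbb E_{z,s}g|^2\le bM^2e^{(b+2)\lambda K}$. ∎

*Proof of Proposition 1.* By (1), there are $r$ and a nonzero $z^*\in\mathcal L\cap\Omega_r$ with $V_r(z^*)<\omega+\eta$. Fix $t>0$ so small that
$$
V_r(z^*)-t\log|\sigma(z^*)|\le\omega+\eta,\qquad |\sigma(z^*)|>2\delta:=e^{-1/t}.
$$
Take $g$ from Lemma 2, whose constants are uniform in $\lambda\le1/2$. Then $|G-1|\le\epsilon:=CR$ on $\mathcal Z$. Lemma 3 and the bound $nR\ge c$ give
$$
|G-1|\le\epsilon e^T\ \text{ on }\Omega_r\cap\{|\sigma|\ge\delta\},\qquad T=\log n+C\lambda K+C .
$$
On $\Omega_r\cap\{|\sigma|>\delta\}$ define
$$
\varphi=\max\left\{0,\ \frac1T\log\frac{|G-1|}{\epsilon}+t\log|\sigma|\right\}.
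$$
This function vanishes where $|\sigma|\le2\delta$, so it extends by zero to a continuous plurisubharmonic function on $\Omega_r$. Since $|\sigma|<1$, it is at most $1$ and vanishes on $\mathcal Z$. Thus $\varphi(z^*)\le V_r(z^*)$. As $G(z^*)=0$, we obtain $\log(1/\epsilon)\le(\omega+\eta)T$, which is the claim. ∎

### B.2 Evaluation of the exponent

Let $O\subset\mathbb C$ be bounded and open, and let $I\subset O$ be a nondegenerate compact segment. Write $\mathrm{hm}(\zeta;O,I)$ for the probability that Brownian motion from $\zeta$ leaves $O$ before hitting $I$. We use the following classical facts (see Ransford, 1995, Chapter 4). This function is continuous and subharmonic on $O$, is zero on $I$, and is less than $1$ on the component containing $I$. By the two-constants theorem, it dominates every subharmonic function on $O$ that is at most $1$ and vanishes on $I$.

*Proof of Proposition 3.* Let $q_0=\min_{\mathcal Z}q\in(0,1)$. Since $|q|<1$ on $\Omega_r$, the positive part of
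$$
\frac{\log\{|1-q|/(1-q_0)\}}{\log\{2/(1-q_0)\}}
$$
belongs to every $\mathcal P_r$. It is a positive constant on $\mathcal L$, so $\omega>0$.

*Part 1.* Fix $r$, and a point $z^\circ$ in the interior of $\mathcal Z\subset\mathbb R^2$. The segment from $0$ to $z^\circ$ lies in $\Omega_r$, and hence so does the segment from $ta$ to $z^\circ$ for small $t>0$. Every $\varphi\in\mathcal P_r$ vanishes on a fixed nondegenerate part of this segment. The two-constants theorem on its complex line gives $V_r(ta)<1$.

*Part 2.* For $t>0$, the function
$$
\varphi_t(z)=\max\Big\{0,\ 1+t\log\frac{|\sigma(z)-(1-\mu)|}{2}\Big\}
$$
belongs to $\mathcal P_r$. Letting $t\downarrow0$ shows that
$$
V_r(z)=1\quad\text{whenever }\sigma(z)\ne1-\mu. \tag{6}
$$
Parametrize the remaining line by $z(\zeta)=(1-\mu)(1-\zeta,\zeta)$. It meets $\mathcal L$ only at $z(\alpha)$, and $\rho(z(\alpha))\le1-\mu<r$. Hence $\omega=\inf_rV_r(z(\alpha))$. The identity
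$$
\frac{|1-\zeta|^2}{1-x}+\frac{|\zeta|^2}{x}=1+\frac{|\zeta-x|^2}{x(1-x)}\qquad(0<x<1)
$$
shows that the sets $D_r=\{\zeta:z(\zeta)\in\Omega_r\}$ increase to the set $D$ in (3) as $r\uparrow1$. Therefore
$$
V_r(z(\alpha))\le\mathrm{hm}(\alpha;D_r,I)\ \downarrow\ \mathrm{hm}(\alpha;D,I).
$$

For the reverse inequality, fix $r$ and $\eta\in(0,1)$. For small $\delta$, every $z\in\Omega_r$ in the tube $|\sigma(z)-(1-\mu)|<\delta$ has $z_1/(1-\mu)\in D$. Define
$$
\varphi(z)=\max\big\{\varphi_t(z),\ (1-\eta)\,\mathrm{hm}(z_1/(1-\mu);D,I)\big\}
$$
in this tube, and $\varphi=\varphi_t$ elsewhere. For small $t$ we have $\varphi_t\ge1-\eta$ outside the tube of half the width. The two definitions then agree there, so $\varphi\in\mathcal P_r$. Thus $V_r(z(\alpha))\ge(1-\eta)\,\mathrm{hm}(\alpha;D,I)$.

*Part 3.* Write $\gamma=-\log(1-\mu)$, $\gamma_*=-\log(1-\mu_*)$ and $(p_0,p_1)=(1-x_*,x_*)$. The function $J(u)=\sum_yp_y\log(p_y/u_y)$ is affine in $\log u$. By (2), $J(a)=2\gamma_*$. On $\mathcal Z$ we have $J\ge\gamma+\gamma_*$, with equality at $z^+=z(1-\beta_+)$.

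Jensen's inequality gives $\sum_yp_y^2/u_y\ge e^{J(u)}$, and $1/u_0+1/u_1\ge4$ on $\mathcal U$. Consequently, for real $t$,
$$
\rho\big(z(x_*+\mathrm it)\big)^2\ge e^{-2\gamma}\big(e^{\gamma_*+\min(\gamma,\gamma_*)}+4t^2\big). \tag{7}
$$
If $\gamma\le\gamma_*$, the right side is at least $1$. The line $\operatorname{Re}\zeta=x_*$ then misses $D$ and separates $\alpha$ from $I$, so $\omega=1$.

If $\gamma>\gamma_*$, consider the geometric means $u=a^{1-t}(z^+)^t$, $0\le t\le1$. Nonnegativity of $\mathrm{kl}$ gives
$$
-\log\sigma(u)\le J(u)\le\gamma+\gamma_*<2\gamma .
$$
The corresponding discs in (3) are therefore nonempty, and their centres sweep $[\alpha,1-\beta_+]$. Thus $\alpha$ and $I$ lie in one component of $D$, and $\omega<1$.

As $\mu\downarrow\mu_*$, the set $D$ stays bounded. By (7), its intersection with $\operatorname{Re}\zeta=x_*$ shrinks to the point $x_*\ne\alpha$. Planar Brownian motion almost surely misses a given point, so $\omega\to1$. As $\mu\uparrow1$, the disc with $u=a$ exhausts the plane. Brownian motion hits $I$ almost surely, so $\omega\to0$. ∎

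### B.3 The upper bound

We first show that excluding the origin in (1) makes no difference.

**Lemma 4.** $V_r(0)\ge\omega$ for every $r\in(r_0,1)$.

*Proof.* If $\mu_-=\mu_+$, use (6). Otherwise, fix $r'\in(r,1)$ and an interior point $z^\circ$ of $\mathcal Z$. For small $t>0$ we have $\Omega_r+ta\subset\Omega_{r'}$.

Let $z\in(\mathcal Z+ta)\setminus\mathcal Z$. By convexity, the segment from $z^\circ$ to $z$ leaves $\mathcal Z$ at a point $z'$ with $|z-z'|\le Ct$. On its complex line, a disc about $z'$ of fixed small radius lies in $\Omega_{r'}$, and one radius of this disc lies in $\mathcal Z$. By the maximum principle, each $\varphi\in\mathcal P_{r'}$ is bounded there by the harmonic measure of the circle in the slit disc, which tends to $0$ at the centre.

Hence $\varphi\le\epsilon_t$ on $\mathcal Z+ta$ for all $\varphi\in\mathcal P_{r'}$, where $\epsilon_t\to0$ as $t\downarrow0$. It follows that $\max\{0,\varphi(\cdot+ta)-\epsilon_t\}\in\mathcal P_r$. Thus $V_r(0)\ge V_{r'}(ta)-\epsilon_t\ge\omega-\epsilon_t$. ∎

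Next we approximate $1/(1-\alpha-\beta)$, using the standard $\bar\partial$ method for approximation theorems of Bernstein–Walsh type. We need Theorem 4.4.2 of Hörmander (1990). It states that if $\Omega$ is pseudoconvex, $\Psi$ is plurisubharmonic on $\Omega$, and $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int_\Omega|f|^2e^{-\Psi}<\infty$, then $\bar\partial w=f$ has a solution satisfying
$$
\int_\Omega|w|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int_\Omega|f|^2e^{-\Psi}.
$$

**Lemma 5.** Fix $r\in(r_0,1)$ and $\eta\in(0,\omega/2)$. For each $n$ there is a function $F$, holomorphic near $\overline{\Omega_r}$ and with real Taylor coefficients at $0$, such that
$$
\sup_{\overline{\Omega_r}}|F|\le Cn^{1-\omega+\eta},\qquad \sup_{\mathcal Z}|F-\sigma/q|\le Cn^{-\omega+2\eta}.
$$

*Proof.* The function $\log\rho$ is convex in $(\log|z_0|,\log|z_1|)$, because it minimizes a jointly convex function over the convex set $\log\mathcal U$. Each sublevel set of $\rho$ is thus a logarithmically convex complete Reinhardt domain, and hence is pseudoconvex.

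Fix $r<r_1<r_2<1$. By (1) and Lemma 4, $V_{r_2}\ge\omega$ on the compact set $\mathcal L\cap\overline{\Omega_{r_1}}$. The class $\mathcal P_{r_2}$ is closed under finite maxima. So there are $\varphi\in\mathcal P_{r_2}$ and $\delta>0$, independent of $n$, such that
$$
\varphi>\omega-\eta\quad\text{on }\overline{\Omega_{r_1}}\cap\{|q|\le2\delta\}.
$$
Let $\chi$ be smooth, equal to $0$ where $|q|\le\delta$ and to $1$ where $|q|\ge2\delta$. Apply Hörmander's theorem on $\Omega_{r_1}$, with $f=\bar\partial(\chi\sigma/q)$ and $\Psi=2\varphi\log n$. Since $f$ is bounded and supported in $\{|q|\le2\delta\}$,
$$
\int_{\Omega_{r_1}}|w|^2n^{-2\varphi}\le Cn^{-2(\omega-\eta)} .
$$

The function $F=\chi\sigma/q-w$ is holomorphic. As $\varphi\le1$, its $L^2(\Omega_{r_1})$ norm is at most $Cn^{1-\omega+\eta}$. On the fixed neighbourhood $\Omega_{r_1}\cap\{\varphi<\eta\}$ of $\mathcal Z$ we have $\chi=1$. There $\sigma/q-F=w$ is holomorphic, with $L^2$ norm at most $Cn^{-\omega+2\eta}$. The mean value inequality gives both uniform bounds. Finally, replace $F(z)$ by $\{F(z)+\overline{F(\bar z)}\}/2$. ∎

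*Proof of Proposition 2.* The lower bounds follow from Proposition 1 with $\lambda=0$ and $\lambda=\lambda_0/n$, respectively.

For the upper bound, let $K_0=\lceil2\mu_-^{-1}\log n\rceil$, so that $r_0^{K_0}\le1/n$. Fix $\eta\in(0,\omega/3)$, and take $r$ so close to $1$ that $r^{-K_0}\le Cn^\eta$. Let $F=\sum_{i,j}c_{ij}z_0^iz_1^j$ be given by Lemma 5, and let $M=Cn^{1-\omega+\eta}$ be its bound on $\overline{\Omega_r}$. Write $F_m$ for its homogeneous part of degree $m$.

*Step 1: coefficient bounds.* Cauchy's inequality for $t\mapsto F(tz)$ gives $|F_m|\le M(r_0/r)^m$ on $\mathcal Z$. Therefore
$$
\Big|(1-\alpha-\beta)\sum_{m<K_0}F_m(z)-1\Big|\le Cn^{-\omega+2\eta}\qquad(z\in\mathcal Z). \tag{8}
$$
Let $Q_{ij}=\max_{u\in\mathcal U}u_0^iu_1^j$ and $m=i+j$. For $m\ge1$ and a maximizing $u$, the torus $|z_0|^2=r^2u_0i/m$, $|z_1|^2=r^2u_1j/m$ lies in $\overline{\Omega_r}$. Cauchy's inequality on this torus, together with $\binom mj(i/m)^i(j/m)^j\ge1/(m+1)$, gives
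$$
c_{ij}^2Q_{ij}\le(m+1)\binom mjM^2r^{-2m}. \tag{9}
$$
This also holds for $m=0$.

*Step 2: the estimator.* Put $b=\sqrt{K_0\log(2K_0)}$. Call a word of length $m<K_0$ with $j$ ones *balanced* if every interval of $l$ positions contains within $b$ of $lj/m$ ones. The empty word counts as balanced.

For a uniformly random word with $j$ ones, Hoeffding's (1963) inequality for sampling without replacement bounds the failure probability on a given interval by $2e^{-2b^2/K_0}=1/(2K_0^2)$. There are at most $K_0^2$ intervals. Hence the number $N_{ij}$ of balanced words with $i$ zeros and $j$ ones is at least $\frac12\binom mj$.

For a word $w$ with these counts, put $Q(w)=Q_{ij}$. Put $h(w)=c_{ij}/N_{ij}$ if $w$ is balanced, and $h(w)=0$ otherwise. Summing over words of length $m$, and using (9) and $\binom mjQ_{ij}\le1$, we have
$$
\sum_wh(w)z^w=F_m(z),\qquad \sum_wh(w)^2Q(w)\le2(m+1)^2M^2r^{-2m},\qquad\sum_wQ(w)\le m+1. \tag{10}
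$$
Define
$$
g(y)=\sum_{m=0}^{K_0-1}h(y_1,\dots,y_m)\,(y_{m+1}-\alpha).
$$
The estimator applies $C_H$ to the array $g(\vec Y_{ij})$.

*Step 3: the probability of a balanced word.* Let $w$ be balanced of length $m\ge1$. Consider a hidden path $x$ with exactly $k$ births. It has at most $k+1$ deaths, and $S=\{t\le m:x_t=1\}$ is a union of at most $k+1$ intervals. The number of ones of $w$ in $S$ is thus within $(k+1)b$ of its proportional share. The numbers $\log(z_y/a_y)$ are bounded on $\mathcal Z$, so (4) gives
$$
P_z(x,w)\le\lambda^k\,(Ce^{Cb})^{k+1}\,u^w,\qquad u=a^{1-|S|/m}z^{|S|/m}\in\mathcal U .
$$
There are at most $K_0^{2k+1}$ such paths. Put $\Gamma=CK_0^2e^{Cb}$, which is $n^{o(1)}$ because $b=o(\log n)$. For large $n$ we have $\lambda\Gamma\le1/2$ whenever $\lambda\le\lambda_0/n$. Summing over $k$ gives
$$
\mathbb P_{\theta,s}(Y_{1:m}=w)\le2\Gamma Q(w),\qquad
\mathbb P_{\theta,s}(Y_{1:m}=w,\ X_{1:m+1}\text{ has a birth})\le2\lambda\Gamma^2Q(w). \tag{11}
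$$
Both bounds are trivial for $m=0$.

*Step 4: bias and variance.* By (10), (11) and Minkowski's inequality, $\|g\|_2\le n^{1-\omega+3\eta}$ for large $n$, uniformly in $\theta$ and $s$.

The mean of the $m$th term of $g$ is $(1-\alpha-\beta)\,\mathbb E_{\theta,s}\{h(Y_{1:m})X_{m+1}\}$. The only path with $X_{m+1}=1$ and no birth is the all-ones path, which contributes $s(1-\alpha-\beta)F_m(z)$. By (10), (11) and Cauchy–Schwarz, the other paths contribute at most
$$
2\lambda\Gamma^2\sum_w|h(w)|Q(w)\le n^{-1+o(1)}Mr^{-K_0}
$$
in absolute value. Summing over $m$ and using (8), we get $|\mathbb E_{\theta,s}g-s|\le n^{-\omega+3\eta}$ for large $n$.

Assumption 2 says that $(1-\omega)|E|-\nu(E)/2\le-\omega$ for every $E$. Lemma 1(a) therefore bounds the risk by $Cn^{-\omega+3L\eta}$. Since $\eta$ is arbitrarily small, the result follows. ∎

## Appendix C. Theory for recurrent edges

Successive blocks of one edge sequence are dependent, which obstructs high-order bias correction. We construct block statistics whose conditional means do not depend on the past. The tool is the Wagner–Hall identity, by which the squared commutator of two $2\times2$ matrices is scalar. Navascués (2018) uses such identities to reset quantum systems, and Critch (2012) studies binary hidden Markov models through traces.

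Let
$$
P=\begin{pmatrix}1-\lambda&\lambda\\\mu&1-\mu\end{pmatrix},\qquad O=\operatorname{diag}(\alpha,1-\beta)\,P,\qquad d=\lambda\mu(1-\lambda-\mu)(1-\alpha-\beta)^2 .
$$

**Lemma 6.** There is a map $h:\{0,1\}^6\to\mathbb R^5$, not depending on $\theta$, such that for both $s=0$ and $s=1$,
$$
\mathbb E_{\theta,s}h(Y_1,\dots,Y_6)=\mathbf m(\theta):=d\cdot\big(1,\ \operatorname{tr}P,\ \operatorname{tr}O,\ \operatorname{tr}(O^2),\ \operatorname{tr}(PO)\big).
$$
Moreover, there are bounded holomorphic functions $f_0,f_1$ on a complex neighbourhood of $\mathbf m(\bar\Theta)$, real at real points, with $f_y(\mathbf m(\theta))=(y-\alpha)/(1-\alpha-\beta)$ for $\theta\in\bar\Theta$.

*Proof.* For $B_1,\dots,B_k\in\{P,O\}$ we have $(B_1\cdots B_k\mathbf1)_s=\mathbb E_{\theta,s}\prod_{j:B_j=O}Y_j$. It thus suffices to express each coordinate of $\mathbf m$, times the identity $I_2$, as a noncommutative polynomial in $P,O$ of degree at most $6$ with fixed coefficients.

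The commutator
$$
S=PO-OP=(1-\alpha-\beta)\begin{pmatrix}0&\lambda\\-\mu&0\end{pmatrix}P
$$
has trace $0$ and determinant $d$. The Cayley–Hamilton theorem and its polarization give
$$
S^2=-dI_2,\qquad SW+WS=\operatorname{tr}(W)S+\operatorname{tr}(SW)I_2 .
$$
By cyclicity, $\operatorname{tr}(SW)=0$ for $W=I_2/2,\ P,\ O,\ O^2,\ (PO+OP)/2$. For these five choices, $-S(SW+WS)=d\operatorname{tr}(W)I_2$, as required.

Write $\mathbf m=d\,(1,t_1,t_2,t_3,t_4)$. Then $\det P=t_1-1$, and the trace and determinant of $OP^{-1}$ are
$$
\alpha+(1-\beta)=\frac{t_1t_2-t_4}{t_1-1},\qquad \alpha(1-\beta)=\frac{t_2^2-t_3}{2(t_1-1)} .
$$
On $\bar\Theta$, the quantities $d$, $t_1-1$ and the discriminant $(1-\alpha-\beta)^2$ are bounded below by positive constants. Solving the quadratic with the principal square root defines $f_0$ and $f_1$. ∎

We now estimate the terms of a Taylor expansion by U-statistics. This device is standard for independent data (see, e.g., Koltchinskii and Li, 2023), and Lemma 6 makes it available here.

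**Lemma 7.** For large $K$ there is $g:\{0,1\}^K\to\mathbb R$ such that, uniformly over $\theta\in\bar\Theta$ and $s$,
$$
|\mathbb E_{\theta,s}g-s|\le Ce^{-cK},\qquad \Big\|g-\frac{Y_1-\alpha}{1-\alpha-\beta}\Big\|_2\le CK^{-1/2}.
$$

*Proof.* Let $J=\lfloor(K-1)/12\rfloor$ and $Z_j=h(Y_{6j-4},\dots,Y_{6j+1})$ for $1\le j\le2J$. Let $\mathcal F_j$ be generated by $Y_1,\dots,Y_{6j+1}$. By Lemma 6 and the Markov property, the vectors $Z_j-\mathbf m$ are bounded martingale differences.

Let $\widehat{\mathbf m}$ be a point of $\mathbf m(\bar\Theta)$ nearest to $J^{-1}\sum_{j\le J}Z_j$, and put $\mathbf e=\mathbf m-\widehat{\mathbf m}$. Azuma's inequality gives
$$
\|\mathbf e\|_{2k}\le C\sqrt{k/J}\qquad(k\ge1). \tag{12}
$$
Let $T_k$ be the $k$th derivative tensor of $f_{Y_1}$ at $\widehat{\mathbf m}$, divided by $k!$. By Cauchy's inequalities, there is a constant $B$ such that the Euclidean norm of $T_k$ is at most $B^{k+1}$, and the Taylor series represents $f_{Y_1}$ within distance $1/(2B)$. For every $p\ge1$,
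$$
\Big|f_{Y_1}(\mathbf m)-\sum_{k<p}\langle T_k,\mathbf e^{\otimes k}\rangle\Big|\le C(2B|\mathbf e|)^p. \tag{13}
$$
If $2B|\mathbf e|\le1$, this follows by summing the tail of the series. Otherwise it follows because $f_{Y_1}$ is bounded and the $k$th term is at most $B2^{-k}(2B|\mathbf e|)^p$.

Set $S_0(t)=1$ and
$$
S_k(t)=\sum_{1\le j_1<\dots<j_k\le t}\ \bigotimes_{l=1}^k(Z_{J+j_l}-\widehat{\mathbf m}),\qquad U_k=\binom Jk^{-1}S_k(J).
$$
Define $g=\sum_{k<p}\langle T_k,U_k\rangle$, where $p=\lfloor c_1J\rfloor$ for a small constant $c_1\le1/2$. Iterated conditioning gives $\mathbb E(U_k\mid\mathcal F_J)=\mathbf e^{\otimes k}$. Also $\mathbb E_{\theta,s}f_{Y_1}(\mathbf m)=s$. By (12) and (13), the bias is at most $C(C\sqrt{p/J})^p\le C2^{-p}$.

For the second claim, use the recursion
$$
S_k(t)=\sum_{j\le t}S_{k-1}(j-1)\otimes\mathbf e+\sum_{j\le t}S_{k-1}(j-1)\otimes(Z_{J+j}-\mathbf m).
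$$
Work in $L^2$ conditionally on $\mathcal F_J$. Apply the triangle inequality to the first sum and martingale orthogonality to the second, and bound the resulting sums of powers by integrals. By induction, the conditional norm of $S_k(t)$ is at most $b_k(t/J)^{k/2}$ for $t\le J$, where
$$
b_0=1,\qquad b_k=b_{k-1}\,\frac Jk\Big(2|\mathbf e|+C\sqrt{k/J}\Big).
$$
For $k\le J/2$ we have $\binom Jk\ge(J/2)^k/k!$. Hence (12) gives the unconditional bound $\|U_k\|_2\le(C\sqrt{k/J})^k$. For small $c_1$, the terms of $g$ with $k\ge1$ therefore have total norm at most $C\sum_{k\ge1}2^{-k}\sqrt{k/J}\le CJ^{-1/2}$. Finally, (12) and (13) with $p=1$ give $\|T_0-f_{Y_1}(\mathbf m)\|_2\le CJ^{-1/2}$. ∎

*Proof of Proposition 4.* Let $\widehat C_H$ apply $C_H$ to the array $g(\vec Y_{ij})$, with $g$ from Lemma 7. Lemma 1(a), with $M$ constant, gives the upper bound on the risk. The oracle is unbiased, so $\widehat C_H-\widetilde C_H$ has mean $O(e^{-cK})$. By Lemma 1(b), its standard deviation is $O(n^{-1}K^{-1/2})$. For bounded $K$, take $g=Y_1$ and enlarge $C$.

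For the lower bound, Lemma 2 gives $R\ge c/n$ and a function $g$. Fix $\alpha=\lambda=\mu=\xi$. Then $\mathbb E_{\theta,1}g-\mathbb E_{\theta,0}g-1$ is a polynomial in $\beta$ of degree at most $K$, bounded in absolute value by $CR$ on $[\xi,1-2\xi]$. At $\beta=1-\xi$ the law of the observations does not depend on $s$, so the polynomial equals $-1$. By the extremal property of Chebyshev polynomials, its absolute value there is at most $e^{CK}$ times its maximum on the interval. Hence $R\ge ce^{-CK}$. ∎
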